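\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{ON THE MONOTONE HIRSCH BOUND FOR THE SIMPLEX METHOD WITH
AUXILIARY RIGHT-HAND SIDE AND COST}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A standard way to start the simplex method is to replace the
  right-hand side or the cost vector by an auxiliary vector. We show
  that this freedom is enough to attain the Hirsch bound. Consider a
  solvable linear program in canonical form with an $m\times n$
  constraint matrix. From any starting basis, any optimal basis can be
  reached in the least possible number of exchanges, which is at most
  $\min\{m,n\}$, by primal simplex pivots followed by dual simplex
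  pivots. The primal pivots use the true cost and one fixed auxiliary
  right-hand side. The dual pivots use the true right-hand side and
  one fixed auxiliary cost. Every step is positive and no ratio test
  has a tie. The objective is monotone in each part, and strictly so
  if the problem is nondegenerate. If no square submatrix of the
  constraint matrix is singular, pivots of one kind suffice.
  Geometrically, a nondegenerate vertex of a polyhedron and a
  nondegenerate optimal vertex become joined by a weakly monotone path
  within the Hirsch bound once some facets through the first vertex
  are translated inwards.

  The auxiliary vectors are constructed from the optimal basis. Hence,
  the result gives neither a new algorithm nor a diameter bound for a
  fixed polyhedron.
\end{abstract}

\section{Introduction}

The simplex method~\cite{Dan63} differs from a general pivoting method
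in two respects: it keeps the basis primal or dual feasible, and it
moves the objective value in one direction. Without these
requirements, an optimal basis is always a few exchanges away. We ask
whether so short a sequence of exchanges can consist of simplex
pivots.

For an $m\times n$ matrix $A$, the problems under study are
\[
(PLP)\quad
\begin{array}{ll}
\displaystyle\mathop{\rm minimize}_{x\in\R^n} & c^Tx\\[4pt]
\mbox{subject to} & Ax\ge b,\\
 & x\ge0,
\end{array}
\qquad
(DLP)\quad
\begin{array}{ll}
\displaystyle\mathop{\rm maximize}_{y\in\R^m} & b^Ty\\[4pt]
\mbox{subject to} & A^Ty\le c,\\
 & y\ge0.
\end{array}
\]
A basis is a pair $(R,C)$ of sets of row and column indices for which
$A_{RC}$ is square and nonsingular. We start from the empty basis,
that is, from the origin. Nothing is lost by this, since the
dictionary of any basis is again such a pair of problems, with the
same $m$ and $n$.

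Forsgren and Wang~\cite{FW19} show that an optimal basis can be built
up one row and one column at a time, so that each intermediate basis
solves the problem restricted to its own rows and columns. They point
out two things that their sequence lacks for a general linear program.
It is not tied to monotonicity of the objective, and it cannot be
guaranteed to use only primal or only dual simplex pivots.

We obtain such properties by using a freedom that the simplex method
already has. In a textbook two-phase method~\cite[Chapter~5]{Van14},
Phase~I replaces $c$ by an arbitrary $\hat c>0$ and applies the dual
simplex method, and Phase~II applies the primal simplex method to the
true data. Alternatively, Phase~I replaces $b$ by an arbitrary $\hat
b<0$ and applies the primal method, and Phase~II applies the dual
method. Shifts of both $b$ and $c$ are used in the same spirit by
Forsgren, Gill and Wong~\cite{FGW16}.

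Assume that $(PLP)$ and $(DLP)$ are feasible, and let $(R_+,C_+)$ be
any optimal basis, of order $r\le\min\{m,n\}$. We prove that its rows
and columns can be added in $r$ pivots $(i_1,j_1),\dots,(i_r,j_r)$ so
that, for some $q$, $\hat b$ and $\hat c$,
\begin{itemize}
\item the first $q$ pivots are primal simplex pivots for the data
  $(A,\hat b,c)$, and
\item the last $r-q$ pivots are dual simplex pivots for the data
  $(A,b,\hat c)$.
\end{itemize}
All steps are positive and all ratio tests have a unique winner. For a
nondegenerate problem, each pivot strictly improves its objective. For
a degenerate one, a pivot may leave the objective unchanged. One kind
of pivot suffices exactly when the matrix game $A_{R_+C_+}$ has
nonzero value, and the sign of the value tells which kind. In
particular, for generic data, one of the two textbook versions of
Phase~I, with a suitable auxiliary vector and ordering of the
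variables, stops at the optimal basis after exactly $r$ pivots.

The result has a counterpart for polyhedra. Take a nondegenerate
starting vertex and a nondegenerate optimal vertex, and let $r$ facets
contain the former but not the latter. These $r$ facets can be
translated inwards so that the starting vertex keeps its active set,
the optimal vertex stays in place, and the two are joined by a weakly
monotone path of exactly $r$ edges.

Some change of the data is unavoidable. Todd~\cite{Tod80} shows that
the Hirsch bound, which is $m$ in our notation, fails for monotone
paths, and Santos~\cite{San12} shows that it fails for polytopes even
without monotonicity. The best general upper bounds known to us are
quasi-polynomial, as in Kalai and Kleitman~\cite{KK92}. The recent
strongly polynomial algorithms for linear programming, see~\cite{LTF26}
and the work of OpenAI cited there, are not simplex methods. Moreover,
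a free auxiliary vector does not always help. Black~\cite{Bla24} gives
problems on which the shadow vertex method needs exponentially many
pivots for every auxiliary objective.

Short sequences are known in several other senses. The admissible
pivots of Fukuda, L\"uthi and Namiki~\cite{FLN97} and Fukuda and
Terlaky~\cite{FT99} need not preserve feasibility. The circuit steps
of Natura~\cite{Nat26} need not follow edges. The Phase~I polyhedron
discussed by Hazan and Megiddo~\cite{HM07} and the extensions of
Kaibel and Kukharenko~\cite{KK24} have small diameter, but they have
additional variables. Closest to our setting is the work of Kukharenko
and Sanit\`a~\cite{KS23} on degenerate pivots, see also~\cite{San26}.
Applied with a zero right-hand side, their Lemma~4 reaches a dual
feasible basis in at most $n$ simplex pivots. These pivots all have
step length zero, and the leaving variable is chosen anew among tied
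candidates at each pivot. In our result, a single right-hand side
decides all the primal ratio tests, while both the first and the last
basis remain strictly feasible. We are not aware of an earlier
polynomial bound under these requirements.

\section{Decomposing a semipositive matrix}

Inequalities between vectors are componentwise, and $e$ is a vector of
ones. A vector indexed by a subset is extended by zeros when needed. A
square matrix $M$ is \emph{semipositive} if $Mx>0$ for some $x>0$. By
continuity, it suffices that $Mx>0$ for some $x\ge0$. The empty matrix
counts as nonsingular and semipositive.

Let $M$ be square, let $M_{RC}$ be a nonsingular submatrix, and let
$R'$ and $C'$ denote the remaining rows and columns. The Schur
complement of $M_{RC}$ is $N=M_{R'C'}-M_{R'C}M_{RC}^{-1}M_{RC'}$. For
a vector $t$ indexed by $C'$, define $Lt$ by $(Lt)_{C'}=t$ and
$(Lt)_C=-M_{RC}^{-1}M_{RC'}t$. Then
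\begin{equation}\label{eqn-lift}
(MLt)_R=0,\qquad (MLt)_{R'}=Nt.
\end{equation}
For $I\subseteq R'$ and $J\subseteq C'$ of equal size, $M_{R\cup
I,C\cup J}$ is nonsingular if and only if $N_{IJ}$ is.

A \emph{direct path} for an $r\times r$ matrix $M$ consists of
orderings $i_1,\dots,i_r$ of the rows and $j_1,\dots,j_r$ of the
columns, a vector $h$, and points $x^0,\dots,x^r$ with the following
properties. For $k=0,\dots,r$, with $R_k=\{i_1,\dots,i_k\}$ and
$C_k=\{j_1,\dots,j_k\}$, the matrix $M_{R_kC_k}$ is nonsingular and
\begin{equation}\label{eqn-direct}
\begin{aligned}
x^k_j&>0 \quad (j\in C_k), &\qquad x^k_j&=0 \quad (j\notin C_k),\\
(Mx^k)_i&=h_i \quad (i\in R_k), & (Mx^k)_i&<h_i \quad (i\notin R_k).
\end{aligned}
\end{equation}
In particular, $x^0=0$ and $h=Mx^r>0$. The points are consecutive
nondegenerate vertices of $\{x\ge0: Mx\le h\}$. The path is
\emph{monotone with respect to $w$} if $w^TMx^k$ is nondecreasing in
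$k$.

A matrix that has a direct path is nonsingular and semipositive. Our
aim is the converse, with monotonicity for any prescribed $w\ge0$. The
idea is to find one very long edge of the path, and to leave two
smaller problems of the same kind at its two ends. The first lemma
supplies the support of this edge.

\begin{lemma}\label{lem-support}
  Let $M$ be nonsingular. Among the nonzero vectors $a$ with $a\ge0$
  and $Ma\ge0$, assume that one with inclusion-minimal support $S$ has
  been chosen. Then every nonzero vector $d$ that vanishes outside $S$
  and satisfies $Md\ge0$ has $d_S>0$.
\end{lemma}

\begin{proof}
  Otherwise, $\theta=\max_{l\in S}(-d_l/a_l)$ is nonnegative. The
  vector $d+\theta a$ is nonnegative, it satisfies $M(d+\theta
  a)\ge0$, and its support is a proper subset of $S$. By minimality,
  $d=-\theta a$, and $\theta>0$ since $d\ne0$. Then $Md\ge0$ and
  $Ma\ge0$ give $Ma=0$, which contradicts nonsingularity.
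\end{proof}

The next lemma is the main step. The part of the path before the long
edge needs both a primal condition, semipositivity, and a dual
condition, nonnegative multipliers. We get both from one maximization
over an index and a vertex. This is modeled on the simultaneous primal
and dual ratio test of Forsgren and Wang~\cite{FW19}.

\begin{lemma}\label{lem-split}
  Let $M$ be a nonsingular semipositive $r\times r$ matrix, $r\ge1$,
  and let $w>0$. Then there are partitions $R\cup\{i\}\cup R'$ of the
  rows and $C\cup\{j\}\cup C'$ of the columns, with $|R|=|C|$, such
  that the following hold for $S=C\cup\{j\}$.
  \begin{enumerate}
  \item[(a)] $M_{RC}$ is nonsingular and semipositive, and
    $(M^Tw)_C=M_{RC}^Tu$ for some $u\ge0$.
  \item[(b)] There is a vector $\xi$ with $\xi_S>0$, $\xi_{C'}=0$,
    $M\xi\ge0$, $(M\xi)_R=0$ and $(M\xi)_i>0$.
  \item[(c)] $M_{R\cup\{i\},S}$ is nonsingular, and its Schur
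    complement in $M$ is nonsingular and semipositive.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $p=M^Tw$, and note that $p^Td>0$ whenever $d\ne0$ and $Md\ge0$.
  Since $M$ is semipositive, we may choose $a$ and $S$ as in
  Lemma~\ref{lem-support}. Let $C'$ be the complement of $S$.

  The set of $\bar x$ with $\bar x>0$ and $M\bar x>0$ is open and
  nonempty. Choose $\bar x$ in it so that $M\bar x$ is not a linear
  combination of fewer than $r$ vectors taken from the columns of $M$
  and the unit vectors. This excludes only finitely many proper
  subspaces. Define
  \[
  P=\{x\in\R^r : Mx\ge0,\ x_{C'}=\bar x_{C'}\},
  \]
  with no sign condition on $x_S$, and call row $l$ \emph{active} at
  $x$ if $(Mx)_l=0$. For $x\in P$, the identity $M\bar x=M(\bar
  x-x)+Mx$ expresses $M\bar x$ by $|S|$ columns of $M$ and one unit
  vector for each inactive row. Hence,
  \begin{equation}\label{eqn-simple}
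  \mbox{at most $|S|$ rows are active at any point of $P$.}
  \end{equation}

  The polyhedron $P$ contains $\bar x$, and it contains no line since
  $M$ is nonsingular. Let $\tau$ be larger than the value of $p^Tx$ at
  $\bar x$ and at every vertex of $P$, and let
  \[
  Q=\{x\in P: p^Tx=\tau\}.
  \]
  On $Q$ we have $Mx\ge0$ and $w^TMx=\tau$, so $Q$ is bounded. It
  contains $\bar x+\theta_0a$, where $\theta_0=(\tau-p^T\bar
  x)/p^Ta>0$. Now let
  \begin{equation}\label{eqn-theta}
  \theta=\max_{l\in S}\ \max_{x\in Q}\ \frac{x_l-\bar x_l}{a_l},
  \end{equation}
  so that $\theta\ge\theta_0>0$. Choose an index $j\in S$ and a vertex
  $v$ of $Q$ at which the maximum is attained. Let
  $C=S\setminus\{j\}$, and let $R$ be the set of rows active at $v$.

  We first show (b). Since $v$ is a vertex of $Q$, the rows of
  $M_{RS}$ together with $p_S^T$ have rank $|S|$. By the choice of
  $\tau$, $v$ is not a vertex of $P$. Thus $M_{RS}$ has rank $|S|-1$,
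  and $v$ lies in the relative interior of an edge of $P$. This edge
  is unbounded, because $p^Tx<\tau$ at all vertices of $P$. It is
  therefore a half-line $\{\bar v+\lambda\xi:\lambda\ge0\}$, where
  $\bar v$ is a vertex of $P$. Its direction satisfies $\xi\ne0$,
  $\xi_{C'}=0$, $M\xi\ge0$ and $(M\xi)_R=0$, and
  Lemma~\ref{lem-support} gives $\xi_S>0$. Since $\bar v$ is a vertex,
  some row $i\notin R$ is active at $\bar v$. This row is inactive at
  $v$, so $(M\xi)_i>0$.

  Next we show (c). The rows $R\cup\{i\}$ are active at $\bar v$, and
  $|R|\ge|S|-1$. By \eqref{eqn-simple}, $|R|=|S|-1$ and no other row
  is active at $\bar v$. Let $R'$ be the set of these other rows. The
  nullspace of $M_{RS}$ is spanned by $\xi_S$. Since $\xi_j\ne0$ and
  $(M\xi)_i\ne0$, both $M_{RC}$ and $M_{R\cup\{i\},S}$ are
  nonsingular. The Schur complement $N$ of the latter is nonsingular
  because $M$ is. For the corresponding map $L$ we have $\bar v=L\bar
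  x_{C'}$, so \eqref{eqn-lift} gives $N\bar x_{C'}=(M\bar v)_{R'}>0$.
  As $\bar x_{C'}>0$, the matrix $N$ is semipositive.

  It remains to show (a), for which we may assume $C\ne\emptyset$. Let
  $\delta=\bar x+\theta a-v$. By \eqref{eqn-theta}, $\delta\ge0$ and
  $\delta_j=0$. Also $\delta_{C'}=0$. Consequently,
  \[
  M_{RC}\delta_C=(M\delta)_R=(M\bar x)_R+\theta(Ma)_R>0,
  \]
  so $M_{RC}$ is semipositive. Finally, let $u=M_{RC}^{-T}p_C$ and fix
  $l\in R$. Let $d$ be the vector that vanishes outside $C$ and for
  which $(Md)_R$ is the unit vector of index $l$. Then $p^Td=u_l$. The
  vector
  \[
  d'=d-\frac{u_l}{p^T\xi}\,\xi
  \]
  satisfies $d'_{C'}=0$, $p^Td'=0$ and $(Md')_R\ge0$, so it is a
  feasible direction for $Q$ at $v$. Since $v$ maximizes $x_j$ over
  $Q$, we get $0\ge d'_j=-u_l\xi_j/p^T\xi$. Here $\xi_j>0$ and
  $p^T\xi>0$, and hence $u_l\ge0$.
\end{proof}

The two smaller problems are now solved at different scales and joined
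by a step along $\xi$. The use of widely separated scales goes back to
the perturbation method of Charnes~\cite{Cha52}, and it also appears
in~\cite{KK24}.

\begin{theorem}\label{thm-direct}
  Let $M$ be a nonsingular semipositive $r\times r$ matrix, and let
  $w\ge0$. Then $M$ has a direct path that is monotone with respect to
  $w$.
\end{theorem}

\begin{proof}
  We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$,
  and assume first that $w>0$. Apply Lemma~\ref{lem-split}, and write
  $\rho=|R|$ and $\rho'=|R'|$, so that $\rho+1+\rho'=r$. Let $N$ and
  $L$ be associated with the submatrix $M_{R\cup\{i\},S}$.

  By (a) and induction, $M_{RC}$ has a direct path $\hat
  x^0,\dots,\hat x^\rho$ that is monotone with respect to $u$. We
  extend these points by zeros. By (c) and induction, $N$ has a direct
  path $t^0,\dots,t^{\rho'}$ that is monotone with respect to
  $w_{R'}$. Its right-hand side is $g=Nt^{\rho'}>0$. For positive
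  numbers $\lambda$ and $\mu$, define
  \[
  \begin{aligned}
  x^k&=\hat x^k, && k=0,\dots,\rho,\\
  x^{\rho+1+l}&=\hat x^\rho+\lambda\xi+\mu Lt^l, && l=0,\dots,\rho',
  \end{aligned}
  \]
  and let $h=Mx^r$. Order the rows and columns by taking first those
  of the path for $M_{RC}$, then $i$ and $j$, and then those of the
  path for $N$. All matrices $M_{R_kC_k}$ are nonsingular, by (c) and
  the property of Schur complements stated after \eqref{eqn-lift}.

  We verify \eqref{eqn-direct}. For $k\le\rho$, the point $x^k$ has
  the required signs, and
  \[
  h-Mx^k=M(\hat x^\rho-\hat x^k)+\lambda M\xi+\mu MLt^{\rho'}.
  \]
  On $R$ the last two terms vanish, which leaves the slack of the
  first path. On $R'$ the second term is nonnegative and the third
  equals $\mu g$. Fix $\mu$ so large that the sum is positive on $R'$
  for all $k\le\rho$ and all $\lambda\ge0$. In row $i$ the sum is
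  positive for large $\lambda$, since $(M\xi)_i>0$.

  For $k=\rho+1+l$, we have $h-Mx^k=\mu ML(t^{\rho'}-t^l)$. This
  vector vanishes on $R\cup\{i\}$ and equals $\mu(g-Nt^l)$ on $R'$.
  Moreover, $x^k_{C'}=\mu t^l$, and $x^k_S>0$ for large $\lambda$,
  since $\xi_S>0$. Thus \eqref{eqn-direct} holds for all $k$ when
  $\lambda$ is large enough.

  For $k\le\rho$, (a) gives $w^TMx^k=u^TM_{RC}\hat x^k_C$, which is
  nondecreasing. The next step adds $\lambda w^TM\xi>0$. After that,
  \[
  w^TMx^{\rho+1+l}=w^TMx^{\rho+1}+\mu\,w_{R'}^TNt^l,
  \]
  which is nondecreasing in $l$. This settles the case $w>0$.

  Now let $w\ge0$. For each $\epsilon>0$ there is a direct path that
  is monotone with respect to $w+\epsilon e$. Some pair of orderings
  occurs for a sequence of values $\epsilon\to0$. In every direct path
  with these orderings, $x^k-x^{k-1}$ is a positive multiple of the
  unique vector $d^k$ that vanishes outside $C_k$ and satisfies
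  $d^k_{j_k}=1$ and $(Md^k)_{R_{k-1}}=0$. Hence, $(w+\epsilon
  e)^TMd^k\ge0$ along the sequence, and $w^TMd^k\ge0$ in the limit.
  Any one of these paths is then monotone with respect to $w$.
\end{proof}

\section{Existence of a short sequence of simplex pivots for a linear
program}

We return to $(PLP)$ and $(DLP)$. The basic solutions $x$ and $y$ of a
basis $(R,C)$ vanish outside $C$ and $R$ respectively. Together with
the slacks $s$ and the reduced costs $z$, they are given by
\[
A_{RC}x_C=b_R,\qquad A_{RC}^Ty_R=c_C,\qquad s=Ax-b,\qquad z=c-A^Ty.
\]
The basis is \emph{optimal} if $x$, $y$, $s$ and $z$ are nonnegative.
An optimal basis exists whenever both problems are feasible, see,
e.g., \cite[Section~2]{FW19}. The basis is \emph{strictly primal
feasible} for $b$ if $x_j>0$ for $j\in C$ and $s_i>0$ for $i\notin R$.
It is \emph{strictly dual feasible} for $c$ if $y_i>0$ for $i\in R$
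and $z_j>0$ for $j\notin C$. We call the problem \emph{nondegenerate}
if none of these $m+n$ numbers is zero for any basis. For a given $A$,
this holds for all $(b,c)$ outside finitely many hyperplanes.

Consider a pivot $(i,j)$ from a basis $(R,C)$ to a basis
$(R\cup\{i\},C\cup\{j\})$. Let $s$ and $z$ be computed at $(R,C)$ from
the true data $b$ and $c$. We call the pivot
\begin{itemize}
\item a \emph{primal simplex pivot for $(A,\hat b,c)$} if both bases
  are strictly primal feasible for $\hat b$, and $z_j\le0$;
\item a \emph{dual simplex pivot for $(A,b,\hat c)$} if both bases are
  strictly dual feasible for $\hat c$, and $s_i\le0$.
\end{itemize}
In the first case, $x_j$ enters with a positive step, and the slack of
row $i$ is the unique winner of the ratio test. The second case is the
same statement for $(DLP)$. Let $\Delta x$ be the change of the primal
basic solution for $\hat b$, and $\Delta y$ that of the dual basic
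solution for $\hat c$. Since $(A\Delta x)_R=0$ and $(A^T\Delta
y)_C=0$, we have
\begin{equation}\label{eqn-change}
c^T\Delta x=z_j\,\Delta x_j,\qquad b^T\Delta y=-s_i\,\Delta y_i.
\end{equation}
Thus the sign conditions say that the respective objective does not
get worse. In a nondegenerate problem they hold strictly, and the
pivots are ordinary improving simplex pivots.

The optimal basis matrix need not have the semipositivity required by
Theorem~\ref{thm-direct}. The following lemma cuts it into one part
for the primal method and one part for the dual method.

\begin{lemma}\label{lem-switch}
  Let $M$ be a nonsingular square matrix and let $w\ge0$. Then there
  is a nonsingular semipositive submatrix $M_{RC}$, with Schur
  complement $N$, such that $-N^T$ is semipositive and
  $(M^Tw)_C=M_{RC}^Tu$ for some $u\ge0$. Either $M_{RC}$ or $N$ may be
  empty.
\end{lemma}

\begin{proof}
  Choose $h>0$ and $\tilde w>0$ so that the problem
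  \[
  \mbox{minimize}\quad -\tilde w^TMx \qquad
  \mbox{subject to}\quad -Mx\ge-h,\quad x\ge0,
  \]
  is nondegenerate. Since $M$ is nonsingular, $\tilde w$ may be taken
  arbitrarily close to $w$. The origin is feasible and the objective
  is bounded below by $-\tilde w^Th$, so there is an optimal basis
  $(R,C)$. By nondegeneracy, it is strictly primal and dual feasible.

  We have $M_{RC}x_C=h_R>0$ with $x_C>0$, so $M_{RC}$ is semipositive.
  The reduced costs are $z=M^T(y-\tilde w)$, with $z_C=0$ and
  $y_{R'}=0$. By \eqref{eqn-lift}, every $t$ satisfies
  \[
  z_{C'}^Tt=z^TLt=(y-\tilde w)^TMLt=-\tilde w_{R'}^TNt.
  \]
  Hence $-N^T\tilde w_{R'}=z_{C'}>0$, so $-N^T$ is semipositive. In
  addition, $M_{RC}^{-T}(M^T\tilde w)_C=y_R>0$. Some basis $(R,C)$
  occurs for a sequence of vectors $\tilde w\to w$, and for this basis
  the limit of $y_R$ is the required $u$.
\end{proof}

For a nonempty matrix $B$, let
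\[
\nu(B)=\min_{x\ge0,\ e^Tx=1}\ \ \max_{y\ge0,\ e^Ty=1}\ y^TBx
\]
be the value of its matrix game. Then $\nu(B)<0$ if and only if $Bx<0$
for some $x\ge0$. By the minimax theorem, $\nu(B)>0$ if and only if
$B^Ty>0$ for some $y\ge0$. We can now state the main result.

\begin{theorem}\label{thm-LP}
  Let $(R_+,C_+)$ be any optimal basis of $(PLP)$ and $(DLP)$, and let
  $r=|R_+|\le\min\{m,n\}$. Then there are orderings $i_1,\dots,i_r$ of
  $R_+$ and $j_1,\dots,j_r$ of $C_+$, an integer $q$ with $0\le q\le
  r$, and vectors $\hat b$ and $\hat c$ such that, starting from the
  empty basis,
  \begin{enumerate}
  \item[(i)] $(i_1,j_1),\dots,(i_q,j_q)$ are primal simplex pivots for
    $(A,\hat b,c)$, and
  \item[(ii)] $(i_{q+1},j_{q+1}),\dots,(i_r,j_r)$ are dual simplex
    pivots for $(A,b,\hat c)$.
  \end{enumerate}
  If the problem is nondegenerate, every pivot strictly improves its
  objective. For $r\ge1$, one can take $q=r$ if and only if
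  $\nu(A_{R_+C_+})<0$, and one can take $q=0$ if and only if
  $\nu(A_{R_+C_+})>0$.
\end{theorem}

\begin{proof}
  Let $x^*$ and $y^*$ be the basic solutions of $(R_+,C_+)$. Put
  $M=-A_{R_+C_+}$ and $w=y^*_{R_+}\ge0$, so that $M^Tw=-c_{C_+}$. Take
  $R$, $C$, $N$ and $u$ from Lemma~\ref{lem-switch}. Let $q=|R|$,
  $R'=R_+\setminus R$ and $C'=C_+\setminus C$.

  By Theorem~\ref{thm-direct}, $M_{RC}$ has a direct path
  $x^0,\dots,x^q$, with right-hand side $h$, that is monotone with
  respect to $u$. Its orderings give the first $q$ pivots. Extend the
  points by zeros to $\R^n$, and choose
  \[
  \hat b_R=-h,\qquad \hat b_i<\min_{0\le k\le q}(Ax^k)_i\quad(i\notin R).
  \]
  By \eqref{eqn-direct}, $x^k$ is the basic solution for $\hat b$
  after $k$ pivots, and this basis is strictly primal feasible.
  Moreover, $c^Tx^k=-u^TM_{RC}x^k_C$ is nonincreasing. By
  \eqref{eqn-change}, (i) follows.

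  The Schur complement of $A_{RC}$ in $A_{R_+C_+}$ is $D=-N$, and
  $D^T$ is nonsingular and semipositive. By Theorem~\ref{thm-direct},
  $D^T$ has a direct path $t^0,\dots,t^{r-q}$, with right-hand side
  $g$, that is monotone with respect to $x^*_{C'}\ge0$. Its orderings
  of $R'$ and $C'$ give the remaining pivots. These lead through
  bases, since the corresponding submatrices of $D$ are nonsingular.
  Define $y^l\in\R^m$, vanishing outside $R_+$, by
  \[
  y^l_{R'}=t^l,\qquad y^l_R=\lambda e-A_{RC}^{-T}A_{R'C}^Tt^l,
  \qquad l=0,\dots,r-q,
  \]
  where $\lambda$ is so large that $y^l_R>0$ for all $l$. Then
  \[
  (A^Ty^l)_C=\lambda A_{RC}^Te,\qquad
  (A^Ty^l)_{C'}=\lambda A_{RC'}^Te+D^Tt^l.
  \]
  Choose
  \[
  \hat c_C=\lambda A_{RC}^Te,\qquad
  \hat c_{C'}=\lambda A_{RC'}^Te+g,\qquad
  \hat c_j>\max_l\,(A^Ty^l)_j\quad(j\notin C_+).
  \]
  By \eqref{eqn-direct}, $y^l$ is the dual basic solution for $\hat c$
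  after $q+l$ pivots, and this basis is strictly dual feasible. Since
  $b_{R_+}=A_{R_+C_+}x^*_{C_+}$, we have
  \[
  b^Ty^l=(x^*_{C_+})^T(A^Ty^l)_{C_+}=b^Ty^0+(x^*_{C'})^TD^Tt^l,
  \]
  which is nondecreasing. By \eqref{eqn-change}, (ii) follows. In a
  nondegenerate problem, $z_j$ and $s_i$ in \eqref{eqn-change} are
  nonzero, which gives strict improvement.

  Let $r\ge1$. If $\nu(A_{R_+C_+})<0$, then $M$ is semipositive, and
  the conclusion of Lemma~\ref{lem-switch} holds with
  $(R,C)=(R_+,C_+)$ and $u=w$. This gives $q=r$. If
  $\nu(A_{R_+C_+})>0$, then $-M^T$ is semipositive, and the conclusion
  holds with $R$ and $C$ empty. This gives $q=0$. Conversely, if
  $q=r$, strict primal feasibility of the first basis gives $\hat
  b<0$, and that of the last gives $A_{R_+C_+}x=\hat b_{R_+}<0$ for
  some $x>0$. Hence $\nu(A_{R_+C_+})<0$. Likewise, $q=0$ gives
  $A_{R_+C_+}^Ty=\hat c_{C_+}>0$ for some $y>0$, and hence
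  $\nu(A_{R_+C_+})>0$.
\end{proof}

No pivoting method can reach $(R_+,C_+)$ in fewer than $r$ exchanges,
since $r$ variables have to become basic. For generic data, this lower
bound is attained by Phase~I alone, with the least-index rule of
Bland~\cite{Bla77}.

\begin{corollary}\label{cor-phase1}
  Assume that $(PLP)$ and $(DLP)$ are feasible, that the problem is
  nondegenerate, and that no square submatrix of $A$ is singular. Let
  $(R_+,C_+)$ be an optimal basis, of order $r$. Then, for a suitable
  ordering of the variables, either the primal simplex method for
  $(A,\hat b,c)$ with some $\hat b<0$, or the dual simplex method for
  $(A,b,\hat c)$ with some $\hat c>0$, started at the origin with the
  least-index rule, stops at $(R_+,C_+)$ after exactly $r$ pivots.
\end{corollary}

\begin{proof}
  The case $r=0$ is trivial. Let $B=A_{R_+C_+}$, and suppose that
  $\nu(B)=0$. Then there are nonzero $x\ge0$ and $y\ge0$ with $Bx\le0$
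  and $B^Ty\ge0$, and so $y^TBx=0$. If $I$ and $J$ are the supports of
  $y$ and $x$, it follows that $B_{IJ}x_J=0$ and $B_{IJ}^Ty_I=0$. Thus
  $B_{IJ}$ has rank less than $\min\{|I|,|J|\}$, contrary to the
  assumption on $A$.

  Hence Theorem~\ref{thm-LP} applies with $q=r$ or $q=0$. If $q=r$,
  put $x_{j_1},\dots,x_{j_r}$ first in the ordering. After $k-1$
  pivots, the first $k-1$ of these are basic and $x_{j_k}$ has
  negative reduced cost. The rule therefore selects $x_{j_k}$, and the
  ratio test selects row $i_k$. After $r$ pivots all reduced costs are
  nonnegative, and the method stops. If $q=0$, put the slacks of rows
  $i_1,\dots,i_r$ first and argue in the same way.
\end{proof}

The assumptions of the corollary are inherited by every dictionary, so
it holds from any starting basis. The auxiliary vectors need not be
infinitesimal or very long. For a fixed sequence of pivots, the
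suitable vectors $\hat b$ form an open cone, defined by at most
$(q+1)m$ linear inequalities whose coefficients are quotients of
minors of $A$. For rational $A$, this cone contains a vector of
encoding length polynomial in that of $A$. The same is true for $\hat
c$.

When the value of the game is zero, both kinds of pivots are needed.
An example is $A=\mathrm{diag}(1,-1)$ with $b=c=(1,-1)^T$. Here the
true objective values along either sequence of two pivots to the
optimum are $0$, $\pm1$, $0$, so monotonicity can only be asked of
each part separately.

The zero value also marks the point where the problem for fixed data
returns. Let $(PLP)$ be nondegenerate and solvable with $b<0$, and
form the nondegenerate problem with data
\[
\begin{pmatrix}A&0\\0&-A^T\end{pmatrix},\qquad
\begin{pmatrix}b\\-c\end{pmatrix},\qquad
\begin{pmatrix}c\\-b\end{pmatrix}.
\]
The origin is strictly primal feasible in the first block and strictly
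dual feasible in the second. Each textbook version of Phase~I
therefore leaves one block untouched, and in that block Phase~II
amounts to the primal simplex method on $(PLP)$ itself. Consequently,
a polynomial bound for the best run of these two-phase methods, with
only one auxiliary vector and no assumption on $A$, would give
polynomial monotone paths for all such problems $(PLP)$.

\section{Short monotone paths in a polyhedron}

In Theorem~\ref{thm-LP}, the iterates need not be feasible for the
true right-hand side. If the starting vertex is nondegenerate, and so
is the optimal one, the construction can be placed inside the true
feasible region, with the optimal solution left where it is. A vertex
of a polyhedron in $\R^n$ is here called nondegenerate if exactly $n$
of the defining inequalities are active at it.

\begin{theorem}\label{thm-poly}
  Let $P=\{x\in\R^n:Gx\ge g\}$ be defined by $n+m$ inequalities. Let
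  $v$ and $v^*$ be nondegenerate vertices, where $v^*$ minimizes
  $c^Tx$ over $P$. Let $r$ be the number of inequalities that are
  active at $v$ but not at $v^*$, so that $r\le\min\{m,n\}$. Then the
  right-hand sides of these $r$ inequalities can be increased so that
  the resulting polyhedron $\hat P\subseteq P$ has an edge path
  $v^0,\dots,v^r$ of nondegenerate vertices, where $v^0$ has the same
  active set as $v$, where $v^r=v^*$, and
  \[
  c^Tv^0\ge c^Tv^1\ge\dots\ge c^Tv^r.
  \]
  These inequalities are strict if $c$ is not a linear combination of
  fewer than $n$ rows of $G$.
\end{theorem}

\begin{proof}
  Use the slacks of the inequalities active at $v$ as coordinates.
  Then $P$ is the feasible region of a problem $(PLP)$ with $b<0$, and
  $v$ is the origin. The active set of $v^*$ defines a basis
  $(R_+,C_+)$ of order $r$, and the $r$ inequalities in question are
  $x_j\ge0$ for $j\in C_+$. Since $v^*$ is nondegenerate and optimal,
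  this basis is strictly primal feasible and its dual solution $y^*$
  is nonnegative.

  The matrix $M=-A_{R_+C_+}$ is semipositive, because
  $Mv^*_{C_+}=-b_{R_+}>0$. Let $x^0,\dots,x^r$ be a direct path for
  $M$, with right-hand side $h$, that is monotone with respect to
  $y^*_{R_+}$. Extend its points by zeros, and put
  \[
  v^k=v^*-\epsilon(x^r-x^k),\qquad k=0,\dots,r.
  \]
  Take $\epsilon>0$ so small that $v^0_{C_+}>0$ and that every row
  outside $R_+$ holds strictly at every $v^k$. Define $\hat P$ by
  replacing $x_j\ge0$ with $x_j\ge v^0_j$ for $j\in C_+$. Then
  \[
  v^k-v^0=\epsilon x^k,\qquad
  (Av^k-b)_{R_+}=\epsilon\,(h-Mx^k_{C_+}).
  \]
  By \eqref{eqn-direct}, $v^k$ lies in $\hat P$, and the active
  inequalities are exactly the rows in $R_k$ and the bounds outside
  $C_k$. These $n$ inequalities are linearly independent, and
  consecutive points share $n-1$ of them. Hence the points form an
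  edge path of nondegenerate vertices with the stated ends. Since
  $c_{C_+}=-M^Ty^*_{R_+}$, the objective is nonincreasing along it. If
  it is constant on an edge, then $c$ is a linear combination of the
  $n-1$ rows of $G$ that define the edge.
\end{proof}

Every step of this path leaves an inequality active at the start and
reaches one active at the optimum, and no inequality is revisited.
Since each vertex is optimal for some objective, the theorem applies
to any two vertices of a simple polytope. In particular, a long
distance between two such vertices is never forced by the facet
normals and the two active sets alone.

\section{Summary}

For a solvable linear program, we have shown that any optimal basis
can be reached from any starting basis in the least possible number of
exchanges by primal simplex pivots followed by dual simplex pivots,
provided that the right-hand side of the first part and the cost of
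the second part may be chosen. The pivots are strictly improving for
nondegenerate problems and weakly improving in general. The sign of a
matrix game decides whether one of the two parts can be omitted. The
proof rests on splitting a semipositive matrix along one long edge
into two smaller semipositive matrices.

The construction starts from an optimal basis, and we do not know how
to choose the auxiliary vectors without first solving the problem.
They may be far from $b$ and $c$, so nothing follows for the
polynomial Hirsch conjecture. We also do not claim that the
intermediate bases solve the restricted problems of Forsgren and
Wang~\cite{FW19}. It remains open whether this property can be
obtained as well for the auxiliary data, and whether strict
improvement can always be achieved for degenerate problems.

\end{document}
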